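# On Learning from Correlations: An Equivalence with Massart Noise and a Faster Algorithm for Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be learned under an unknown distribution by a learner that sees only correlations with the label. This is the information available when training with a symmetric loss, and in Valiant's model of evolution. First, we prove that a class has polynomial correlational query complexity if and only if it has an inverse-polynomial margin and polynomial statistical query complexity for reaching the optimal error under Massart noise. This completes a connection of Chen, Koehler, Moitra, and Yau, who proved one direction and a partial converse. Second, we learn conjunctions from correlations to inverse-polynomial error in time $2^{\tilde O(n^{1/3})}$, improving on the $2^{\tilde O(\sqrt n)}$ queries given by polynomial approximation. Third, we show that non-adaptive learners cannot beat the exponent $1/2$. Finally, we show that any improvement of the exponent $1/3$ would carry over to PAC learning of DNF formulas.

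## 1 Introduction

Many learning processes never see an individual example. They try a predictor and observe only how often it is right. Natural selection in the model of Valiant (2009) works in this way. So does risk minimization with a symmetric loss, such as the sigmoid or ramp loss, when the learner uses only the values and gradients of the risk. In both cases every observation is an approximate correlation between the label and a function of the input, called a *correlational statistical query* (CSQ) (Bshouty & Feldman, 2002). Feldman (2008) proved that efficient CSQ learning is equivalent to evolvability.

If the input distribution is known, correlations are as powerful as general statistical queries (SQs). If it is unknown, the learner cannot tell an empty region from a region in which positive and negative examples cancel. Feldman (2008) showed that *weak* learning is then characterized by the margin. Feldman & Valiant (2008) asked about learning to small error, starting with conjunctions. Feldman (2011) proved that conjunctions need superpolynomial resources although they have a large margin. Two questions remain. What must be added to a margin to obtain small error? And how expensive are conjunctions?

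This paper answers the first question: the missing property is tolerance to Massart noise. Chen et al. (2020) showed that a CSQ learner for clean labels yields a learner with optimal error under Massart noise. We prove the converse for every class with a margin. The difficulty is that a noise-tolerant SQ learner may ask about the input distribution, which correlations do not reveal. We resolve this by running the learner on a contaminated source whose input distribution we can predict.

For the second question, we lower the exponent from $1/2$ to $1/3$. We also prove that adaptivity is necessary for this gain, and that a further gain would improve the DNF learning bound of Klivans & Servedio (2004).

## 2 Preliminaries

This section fixes the notation and recalls the learning models.

### 2.1 Notation

Let $X=\{0,1\}^n$ and let $\mathcal C$ be a class of functions $f\colon X\to\{-1,+1\}$. For a signed measure $\rho$ on $X$, we write $\rho[u]=\sum_x\rho(x)u(x)$, $\rho(U)=\rho[\mathbf 1_U]$ and $\|\rho\|=\sum_x|\rho(x)|$. The positive and negative parts of $\rho$ are $\rho^+,\rho^-\ge0$. Products, absolute values and inequalities of functions and measures are pointwise.

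A *source* is a distribution $P$ on $X\times\{-1,+1\}$. Its *signed measure* is $\mu(x)=P(x,+1)-P(x,-1)$. The source is *$\beta$-Massart* for $f$ if $f(x)\,\mathbb E[y\mid x]\ge\beta$ almost surely. In other words, the label $f(x)$ is flipped with a probability that may depend on $x$ and is at most $\eta=(1-\beta)/2$ (Sloan, 1988; Massart & Nédélec, 2006). We call the source *clean* if $\beta=1$. The case $\beta=0$ requires only that $f$ be a Bayes classifier.

### 2.2 Symmetric Losses and Correlational Queries

A loss is symmetric if $\ell(z)+\ell(-z)$ equals a constant $c$. Then $\ell(yg(x))=c/2+y\,(\ell(g(x))-c/2)$, so the risk depends on $P$ only through $\mu$. Mass added equally to both labels therefore only shifts and rescales the risk. This cancellation underlies the robustness of symmetric losses to mutually contaminated classes (Menon et al., 2015; van Rooyen et al., 2015; Charoenphakdee et al., 2019).

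We use it for the zero-one loss. If $P$ is $0$-Massart for $f$, every $h\colon X\to\{-1,+1\}$ satisfies

$$\mathrm{err}_P(h)=\frac{1-\mu[h]}2,\qquad \mathrm{err}_P(h)-\mathrm{err}_P(f)=\sum_{x:\,h(x)\ne f(x)}|\mu(x)|. \tag{1}$$

The second quantity is the *excess error* of $h$.

An SQ with tolerance $\tau$ is a function $\phi\colon X\times\{-1,+1\}\to[-1,1]$, and any number within $\tau$ of $\mathbb E_P[\phi]$ is a legal answer (Kearns, 1998). A CSQ has the form $\phi(x,y)=y\,u(x)$ and so estimates $\mu[u]$. A learner has *cost* $N$ if it asks at most $N$ queries with tolerance $1/N$. Learners may be randomized and must succeed with probability at least $2/3$ against every legal oracle. A bound on *time* also bounds the cost and the time needed to evaluate the queries and the output. We define:

- $\mathrm{CSQ}(\mathcal C,\varepsilon)$, the least cost of reaching error $\varepsilon$ with CSQs on all clean sources with a target in $\mathcal C$;
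- $\mathrm{SQ}(\mathcal C,\varepsilon,\beta)$, the least cost of reaching excess error $\varepsilon$ with SQs on all $\beta$-Massart sources with a target in $\mathcal C$.

In both cases the input distribution is arbitrary and unknown, and the output need not belong to $\mathcal C$.

### 2.3 Margin Complexity

The *margin complexity* $m(\mathcal C)$ is the least integer $m$ for which there are features $\psi_1,\dots,\psi_m\colon X\to[-1,1]$ such that every $f\in\mathcal C$ has a score

$$t=\sum_{j=1}^m w_j\psi_j\qquad\text{with}\qquad \|w\|_1\le m\quad\text{and}\quad ft\ge1. \tag{2}$$

In particular, $1\le|t|\le m$.

## 3 The Role of Massart Noise in Learning from Correlations

In this section, we show that a margin and tolerance to Massart noise together determine $\mathrm{CSQ}(\mathcal C,\varepsilon)$ up to polynomial changes in the cost and the accuracy.

**Related work:** Feldman (2011) introduced a combinatorial parameter that bounds the CSQ complexity from below. The closest result to ours is that of Chen et al. (2020). They observed that Massart noise acts on correlations as a change of the input distribution. They also gave a partial converse and applied it to hard instances with the uniform input distribution, where questions about the inputs can be answered in advance. Our converse makes no assumption on the distribution. Its proof maintains a synthetic distribution by multiplicative weights, as in Hardt & Rothblum (2010) and Feldman (2017). The new ingredient is Lemma 2.

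### 3.1 Necessary Conditions

The two parts of the following proposition are due to Feldman (2008) and Chen et al. (2020), respectively. Appendix A.1 proves them in our notation.

**Proposition 1.** *For every class $\mathcal C$:*

*(a) $m(\mathcal C)\le\mathrm{poly}(n,\mathrm{CSQ}(\mathcal C,1/4))$.*

*(b) A CSQ learner of cost $N$ with error $\varepsilon/2$ on clean sources yields a CSQ learner of cost $\mathrm{poly}(N,1/\varepsilon)$ with excess error $\varepsilon$ on $0$-Massart sources. The same holds for time in place of cost.*

### 3.2 Hiding the Input Distribution

Let $\mu$ be the signed measure of a clean source, so that the unknown input distribution is $|\mu|$. For the score $t$ in (2), the measure $t\mu=|t||\mu|$ dominates $|\mu|$ and is linear in $\mu$. We cannot query it directly because $t$ is unknown. However, if a known signed measure $\nu$ has nearly the same correlations as $\mu$, then $t(\mu-\nu)$ is nearly invisible, whatever the weights of $t$ are. The next lemma builds a Massart source from such invisible terms (see Appendix A.2 for the proof).

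**Lemma 2.** *Let $P$ be a clean source for $f$ with signed measure $\mu$, and let $t$ satisfy (2). Let $\nu$ be any signed measure with $\|\nu\|\le1$, and let $\sigma\colon X\to\{-1,+1\}$ satisfy $\sigma\nu=|\nu|$. Define*

$$\lambda=3m|\nu|+2t(\mu-\nu),\qquad \mu'=\mu-\frac{t\sigma}{2m}(\mu-\nu),\qquad Z=\lambda(X).$$

*Then $2\le Z\le7m$, and*

$$P_\nu(x,y)=\frac{\lambda(x)+y\,\mu'(x)}{2Z}$$

*is a $\frac1{10m^2}$-Massart source for $f$. Moreover, $\mathrm{err}_P(h)$ is at most $14m$ times the excess error of $h$ under $P_\nu$, for every $h$.*

The lemma holds for every $\nu$, even one whose signs disagree with $f$. The source $P_\nu$ depends on the target and appears only in the analysis.

### 3.3 Characterization

For each query to $P_\nu$, either $\nu$ supplies a legal answer, or we find a correlation on which $\nu$ differs from $\mu$ and use it to improve $\nu$. This gives our main theorem (see Appendix A.3 for the proof).

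**Theorem 3.** *For every class $\mathcal C$ with $m=m(\mathcal C)$ and every $\varepsilon\in(0,1)$,*

$$\mathrm{CSQ}(\mathcal C,\varepsilon)\le\mathrm{poly}\left(n,\ m,\ \frac1\varepsilon,\ \mathrm{SQ}\Big(\mathcal C,\frac{\varepsilon}{28m},\frac1{10m^2}\Big)\right),$$

*where the polynomial does not depend on $\mathcal C$.*

**Corollary 4.** *For a sequence of classes $\mathcal C_n$, the following are equivalent.*

1. *$\mathrm{CSQ}(\mathcal C_n,\varepsilon)\le\mathrm{poly}(n,1/\varepsilon)$.*
2. *$m(\mathcal C_n)\le\mathrm{poly}(n)$ and $\mathrm{SQ}(\mathcal C_n,\varepsilon,\beta)\le\mathrm{poly}(n,1/\varepsilon,1/\beta)$.*
3. *A CSQ learner of cost $\mathrm{poly}(n,1/\varepsilon)$ reaches excess error $\varepsilon$ on all $0$-Massart sources with a target in $\mathcal C_n$.*

Indeed, statement 1 implies the other two by Proposition 1. Statement 2 implies statement 1 by Theorem 3, and statement 3 contains statement 1 as a special case.

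The corollary also says something about noise. For a class with a margin, questions about the input distribution give at most a polynomial advantage under Massart noise, and the dependence on $1/\beta$ can always be removed. Agnostic learning behaves differently, since SQs are superpolynomially stronger than CSQs for agnostically learning disjunctions (Diakonikolas et al., 2025).

Theorem 3 bounds the number of queries and their tolerance, which are the resources that SQ lower bounds measure. It does not bound the running time by a polynomial, because the simulation stores a measure on $X$. For conjunctions, we avoid this overhead.

## 4 Learning Conjunctions from Correlations

In this section, we work with disjunctions of literals, which become conjunctions when the labels are negated. Table 1 summarizes the bounds.

**Table 1.** Distribution-free learning of disjunctions to excess error $\varepsilon=1/n$.

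| Queries | Labels | Upper bound | Lower bound |
|---|---|---|---|
| SQ | arbitrary | $2^{\tilde O(n^{1/3})}$ (Diakonikolas et al., 2025) | as hard as DNF (Kearns et al., 1994) |
| CSQ | arbitrary | $2^{\tilde O(\sqrt n)}$ | $2^{\Omega(\sqrt n)}$ (Gollakota et al., 2020) |
| non-adaptive CSQ | clean | $2^{\tilde O(\sqrt n)}$ | $2^{\Omega(\sqrt n)}$ (**Theorem 7**) |
| CSQ | clean or Massart | $2^{\tilde O(n^{1/3})}$ (**Theorem 6**) | $n^{\Omega(\log n)}$ (Feldman, 2011); as hard as DNF (**Theorem 8**) |

We use the following consequence of Buhrman et al. (1999). For every integer $R\ge1$ and every $\zeta\in(0,1/2]$, there is a univariate polynomial $q$ with

$$q(0)=1,\qquad |q(k)|\le\zeta\ \ (k=1,\dots,R),\qquad \deg q\le d(R,\zeta), \tag{3}$$

where $d(R,\zeta)=\min\{R,\lceil C\sqrt{R\ln(1/\zeta)}\,\rceil\}$ and $C$ is an absolute constant.

Taking $R=n$ shows that the correlations of the monomials of degree $O(\sqrt{n\log(1/\varepsilon)})$ determine the error of every disjunction to within $\varepsilon$. This gives the $2^{\tilde O(\sqrt n)}$ entries in Table 1. To our knowledge, no better CSQ bound was known, even for clean labels.

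### 4.1 A Positivity Test

By treating the literals as variables, which doubles $n$, we may assume that the target is $\bigvee_{i\in S}x_i$. For $j\in S$, the measure $x_j\mu$ is nonnegative. For $j\notin S$, its negative part measures the mistakes caused by including $x_j$. It therefore suffices to test whether a signed measure is nonnegative.

Our test uses the split into heavy and light inputs of Diakonikolas et al. (2025), but runs it on the signed measure in place of the input distribution. Whenever the analysis needs a nonnegative function to have a nonnegative integral, the test checks this, and a violation is a reason to reject. On light inputs, it looks for a squared polynomial with a negative integral, a type of certificate used by Diakonikolas et al. (2020).

For $n\ge2$ and $\delta\in(0,1)$, set

$$L=\ln\frac{4n}\delta,\qquad r=\min\big\{\lfloor n/2\rfloor,\lceil(n^2L)^{1/3}\rceil\big\},\qquad H=\Big\lceil\frac{nL}r\Big\rceil,\qquad \zeta=\sqrt{\frac{\delta}{4H}},$$

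$$d=d(2r,\zeta),\qquad K=\sum_{j\le d}\binom nj,\qquad \tau=\frac{\delta}{32n^3HK^24^d}.$$

**Definition 5.** The *positivity test* for a signed measure $\rho$ explores a tree of regions $U\subseteq X$ whose root is $X$. All estimates have tolerance $\tau$. At a region $U$, it proceeds as follows.

1. Obtain estimates $a$ of $\rho(U)$ and $a_i$ of $\rho(U\cap\{x_i=0\})$ for all $i$. Reject if any of them is below $-\tau$. If $U$ has depth $H$, skip the remaining steps.
2. Let $I=\{i:a_i\ge(1-r/n)a\}$, $|x|_I=\sum_{i\in I}x_i$ and $V=U\cap\{|x|_I\le2r\}$. Estimate $\rho[u]$ for $u=(|x|_I\mathbf 1_U-2r\mathbf 1_{U\setminus V})/n$, which takes values in $[0,1]$. Reject if the estimate is below $-\tau$.
3. Let $x_J=\prod_{i\in J}x_i$. Form a symmetric entrywise estimate $\hat M$ of the $K\times K$ matrix $M=(\rho[\mathbf 1_Vx_Jx_{J'}])_{|J|,|J'|\le d}$. Reject if $\hat M$ has an eigenvalue below $-K\tau$.
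4. Explore the children $U\setminus V$ and $U\cap\{x_i=0\}$ for each $i\notin I$.

The test accepts if no region rejects.

The learner runs the test on $x_j\mu$ for each $j$, with $\delta=\varepsilon/n$. It outputs the disjunction of the accepted variables. Its guarantee is as follows (see Appendix A.4 for the proof).

**Theorem 6.** *Let $n\ge2$ and $2^{-n}\le\varepsilon\le1/2$. On every $0$-Massart source whose target is a disjunction, this deterministic CSQ learner outputs a disjunction with excess error at most $\varepsilon$ in time*

$$n^{O\left(n^{1/3}\log^{2/3}(n/\varepsilon)\right)}.$$

### 4.2 Necessity of Adaptivity

The set $I$ in Definition 5 depends on earlier answers. The next theorem shows that no list of correlations chosen in advance can do as well, even at constant error (see Appendix A.5 for the proof).

**Theorem 7.** *Every CSQ learner that chooses all its queries before seeing any answer, and learns disjunctions to error $1/7$ on all clean sources, has cost $2^{\Omega(\sqrt n)}$.*

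### 4.3 Relation to Learning DNF Formulas

Learning conjunctions with adversarial labels is at least as hard as learning DNF formulas (Kearns et al., 1994), even when the errors are one-sided (Kalai et al., 2012). Those reductions give deterministically wrong labels to whole regions, which Massart noise does not allow. We repair the labels by adding another term that the queries cannot see (see Appendix A.6 for the proof).

**Theorem 8.** *Let $\eta\in(0,1/2)$. Suppose that an SQ learner reaches excess error $\varepsilon$ in time $T(n,\varepsilon)$ for disjunctions with Massart noise of rate at most $\eta$. Then $s$-term DNF formulas can be PAC learned to error $\varepsilon'$ under every distribution in time*

$$\mathrm{poly}\left(n,\ s,\ \frac1\eta,\ \frac1{\varepsilon'},\ T\Big(n,\frac{\eta}{24ns}\Big)\right).$$

By Proposition 1(b), the theorem also applies to CSQ learners for clean labels. Thus, if the time in Theorem 6 could be reduced to $\exp(n^{\alpha}\,\mathrm{polylog}(n/\varepsilon))$ for some $\alpha<1/3$, then polynomial-size DNF formulas could be learned in time $2^{\tilde O(n^\alpha)}$. This would improve the $2^{\tilde O(n^{1/3})}$ bound of Klivans & Servedio (2004).

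## 5 Conclusion

We proved that a class can be learned from correlations at polynomial cost under every distribution exactly when it has a margin and can be learned at polynomial SQ cost under Massart noise. For conjunctions, we reduced the exponent from $1/2$ to $1/3$, showed that this requires adaptivity, and tied further progress to learning DNF formulas. We did not prove an unconditional lower bound matching the exponent $1/3$. We also leave open whether the general simulation can be made to run in polynomial time.

## A Proofs

We use the following elementary bound several times. If $Z,\hat Z>0$ and $|A|\le Z$, then

$$\left|\frac{\hat A}{\hat Z}-\frac AZ\right|=\frac{|\hat A-A+(A/Z)(Z-\hat Z)|}{\hat Z}\le\frac{|\hat A-A|+|\hat Z-Z|}{\hat Z}. \tag{4}$$

Whenever a learner is run on answers that may be illegal, we stop it if it exceeds its budget and let it output a constant.

### A.1 Proof of Proposition 1

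**(a)** Take a learner of cost $N\ge3$ for error $1/4$ and answer all its queries with $0$. List its query functions and its output, padded with zero functions to length $N+1$.

Let $\mu$ be the signed measure of a clean source with a target in $\mathcal C$. Suppose that every listed $u$ has $|\mu[u]|\le1/N$. Then the run agrees with a run against the oracle that answers $0$ whenever this is legal, and the output has error at least $1/3$ by (1). This has probability at most $1/3$. Hence a uniformly chosen entry $u$ of the random list satisfies

$$\mathbb E|\mu[u]|\ge\frac2{3N(N+1)}\ge\frac1{2N^2}.$$

Draw $m=128(n+1)N^4$ independent copies $\psi_1,\dots,\psi_m$ of $u$, and let $s_j$ be independent uniform signs. Symmetrization, contraction and the finite class lemma (Shalev-Shwartz & Ben-David, 2014, Chapter 26) give

$$\mathbb E\sup_{\|\rho\|\le1}\Big(\mathbb E|\rho[u]|-\frac1m\sum_j|\rho[\psi_j]|\Big)\le2\,\mathbb E\max_x\Big|\frac1m\sum_js_j\psi_j(x)\Big|\le2\sqrt{\frac{2(n+1)}m}=\frac1{4N^2}.$$

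Thus some choice of features has $\max_j|\mu[\psi_j]|\ge1/(4N^2)$ for all such $\mu$ at once. By the minimax theorem, each $f\in\mathcal C$ then has a vector $w$ with $\|w\|_1\le1$ and $f\sum_jw_j\psi_j\ge1/(4N^2)$. Multiplying $w$ by $4N^2\le m$ gives (2).

**(b)** Let $Z=\|\mu\|$. If $Z\le\varepsilon$, every hypothesis has excess error at most $\varepsilon$ by (1). Otherwise, $\mu/Z$ is the signed measure of a clean source with the same target.

Put $\theta=\varepsilon/(2N)$. For each $\hat Z$ in a grid of spacing $\theta$ in $[\varepsilon,1]$, run the learner. Answer its query $u$ by estimating $\mu[u]$ with tolerance $\theta$ and dividing by $\hat Z$. For a grid point within $\theta$ of $Z$, (4) shows that the answers are accurate to $2\theta/\varepsilon=1/N$. With probability at least $2/3$, that run has excess error at most $Z\varepsilon/2\le\varepsilon/2$.

Finally, estimate $\mu[h]$ with tolerance $\theta$ for every output $h$ and return the one with the largest estimate. By (1), this adds at most $\theta\le\varepsilon/2$ to the error. ∎

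### A.2 Proof of Lemma 2

Since $f\mu=|\mu|$, $ft=|t|$ and $\sigma\nu=|\nu|$, we have

$$\lambda=2|t||\mu|+(3m-2t\sigma)|\nu|,\qquad f\mu'=\Big(1-\frac{t\sigma}{2m}\Big)|\mu|+\frac{|t|}{2m}|\nu|.$$

Using $1\le|t|\le m$, we obtain

$$2|\mu|+m|\nu|\le\lambda\le2m|\mu|+5m|\nu|,\qquad \frac{|\mu|}2+\frac{|\nu|}{2m}\le f\mu'\le\frac{3|\mu|}2+\frac{|\nu|}2.$$

As $\|\mu\|=1$ and $\|\nu\|\le1$, the first chain gives $2\le Z\le7m$. The two chains together give

$$0\le\frac{\lambda}{10m^2}\le f\mu'\le\lambda.$$

Hence $P_\nu$ is a probability distribution, and $f(x)\,\mathbb E_{P_\nu}[y\mid x]=f(x)\mu'(x)/\lambda(x)\ge1/(10m^2)$ on its support.

The signed measure of $P_\nu$ is $\mu'/Z$. By (1), the excess error of $h$ under $P_\nu$ is

$$\frac1Z\sum_{h(x)\ne f(x)}|\mu'(x)|\ge\frac1{14m}\sum_{h(x)\ne f(x)}|\mu(x)|=\frac{\mathrm{err}_P(h)}{14m}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $\mathcal A$ be an SQ learner of cost $N\ge1$ with excess error $\varepsilon/(28m)$ on $\frac1{10m^2}$-Massart sources. Set

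$$\theta=\min\Big\{\frac1{17mN},\frac\varepsilon2\Big\},\qquad R=\Big\lceil\frac{2(n+1)}{\theta^2}\Big\rceil+1,\qquad k=\lceil\log_3(3R)\rceil.$$

All our queries to the clean source $P$ are CSQs with tolerance $\theta$.

**The learner.** We maintain a distribution $Q$ on $X\times\{-1,+1\}$, initially uniform. Let $\nu$ be its signed measure and let $\sigma$ be the sign of $\nu$, with $\sigma=1$ where $\nu=0$.

To *check* a function $u\colon X\to[-1,1]$, we query $\mu[u]$ and compare the answer with $\nu[u]$. If they differ by at most $2\theta$, the check passes, and then $|(\mu-\nu)[u]|\le3\theta$. Otherwise, we know a function $v\in\{u,-u\}$ with $(\mu-\nu)[v]>\theta$. In that case we replace $Q$ by the distribution proportional to $Q(x,y)e^{\theta yv(x)}$ and begin a new round.

A round first checks $\psi_1,\dots,\psi_m$. It then runs $k$ copies of $\mathcal A$ with fresh randomness. Each query can be written as $\phi(x,y)=a(x)+y\,b(x)$ with $|a|,|b|\le1$. We check $b$, and we check $\psi_ja$ and $\psi_j\sigma b$ for every $j$. If all checks pass, we answer

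$$\frac{3m\,|\nu|[a]+\nu[b]}{\hat Z},\qquad\text{where }\hat Z=3m\|\nu\|. \tag{5}$$

If all $k$ copies finish, we query the correlation of each output and return the one with the largest answer.

**Number of rounds.** By Hoeffding's lemma, an update changes $\mathrm{KL}(P\,\|\,Q)$ by

$$-\theta\mu[v]+\ln\mathbb E_Q\,e^{\theta yv(x)}\le-\theta(\mu-\nu)[v]+\frac{\theta^2}2\le-\frac{\theta^2}2.$$

The divergence is nonnegative and initially at most $(n+1)\ln2$. Hence there are at most $R$ rounds. Each round uses at most $m+kN(2m+1)+k$ queries, so the cost is polynomial in $n$, $m$, $N$ and $1/\varepsilon$.

**Legality of the answers.** Within a round, $\nu$ is fixed, and $\mathbb E_{P_\nu}[\phi]=(\lambda[a]+\mu'[b])/Z$. Since $t=\sum_jw_j\psi_j$ with $\|w\|_1\le m$, the passed checks imply

$$\begin{aligned}
|Z-\hat Z|&=2\,|(\mu-\nu)[t]|\le6m\theta,\\
\big|\lambda[a]-3m|\nu|[a]\big|&=2\,|(\mu-\nu)[ta]|\le6m\theta,\\
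|\mu'[b]-\nu[b]|&\le|(\mu-\nu)[b]|+\tfrac1{2m}|(\mu-\nu)[t\sigma b]|\le\tfrac92\theta.
\end{aligned}$$

In particular, $\hat Z\ge2-6m\theta\ge1$. By (4), the answer (5) is within $17m\theta\le1/N$ of $\mathbb E_{P_\nu}[\phi]$.

**Success probability.** Condition on the history before a round. Consider the oracle for $P_\nu$ that returns (5) when this is a legal answer, and the exact expectation otherwise. Against this oracle, the $k$ copies all fail with probability at most $3^{-k}$. By a union bound, with probability at least $1-R3^{-k}\ge2/3$, every round contains a copy that would succeed against its oracle.

In the last round all checks pass, so the actual runs agree with these runs. By Lemma 2, one output has error at most $14m\cdot\varepsilon/(28m)=\varepsilon/2$ under $P$. The final selection adds at most $\theta\le\varepsilon/2$. ∎

### A.4 Proof of Theorem 6

Let $t(x)=\sum_{i\in S}x_i$. Consider a signed measure $\rho$ with $\|\rho\|\le1$ that is nonnegative on $\{t\ge1\}$ and nonpositive on $\{t=0\}$. Every $x_j\mu$ has these properties, and its integrals can be estimated by CSQs. We show that the test accepts if $\rho\ge0$ and rejects if $\rho^-(X)\ge\delta$.

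**Acceptance.** If $\rho\ge0$, the quantities estimated in steps 1 and 2 are nonnegative and $M$ is positive semidefinite. Since $\|\hat M-M\|_{\mathrm{op}}\le K\tau$, no region rejects.

**Rejection.** Suppose that $\rho^-(X)\ge\delta$ and that the test accepts. We follow one path $X=U_0\supseteq U_1\supseteq\dots\supseteq U_H$ in the tree and put $b_k=\max\{\rho(U_k),0\}$. Below, $a$, $a_i$, $I$, $V$ and $u$ are those of the region $U_k$.

*Case 1: $S\not\subseteq I$.* Choose $i\in S\setminus I$ and let $U_{k+1}=U_k\cap\{x_i=0\}$. Then

$$\rho(U_{k+1})\le a_i+\tau\le(1-r/n)a+\tau\le(1-r/n)b_k+2\tau.$$

The removed points have $t\ge1$, so $\rho^-(U_{k+1})=\rho^-(U_k)$.

*Case 2: $S\subseteq I$.* Let $U_{k+1}=U_k\setminus V$. For $i\in I$,

$$\rho[\mathbf 1_{U_k}x_i]\le a-a_i+2\tau\le\frac rn(b_k+\tau)+2\tau.$$

Step 2 did not reject, so $\rho[u]\ge-2\tau$. Therefore

$$2r\,\rho(U_{k+1})\le\sum_{i\in I}\rho[\mathbf 1_{U_k}x_i]+2n\tau\le r(b_k+\tau)+4n\tau.$$

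In this case $\rho^-(U_{k+1})=\rho^-(U_k)-\rho^-(V)$.

Since $1\le r\le n/2$, both cases give $b_{k+1}\le(1-r/n)b_k+3n\tau$. Hence

$$b_H\le e^{-rH/n}+3n^2\tau\le\frac\delta{4n}+3n^2\tau.$$

Next, we show that this small signed mass cannot hide a large cancellation. Step 1 did not reject at $U_H$, so $\rho(U_H)\ge-2\tau$ and $\rho[\mathbf 1_{U_H}x_i]\le b_H+2\tau$ for all $i$. The sets $\{x_i=1\}$ with $i\in S$ cover the support of $\rho^+$, and $\rho$ is nonnegative on each of them. Thus $\rho^+(U_H)\le n(b_H+2\tau)$, and

$$\rho^-(U_H)=\rho^+(U_H)-\rho(U_H)\le n(b_H+2\tau)+2\tau\le\frac\delta4+7n^3\tau\le\frac\delta2.$$

The path has therefore lost negative mass at least $\delta/2$, and it loses such mass only in Case 2. At some step, then, $S\subseteq I$ and $\rho^-(V)\ge\delta/(2H)$. On this set $V$ we have $t\le|x|_I\le2r$. With $q$ from (3) for $R=2r$,

$$\rho[\mathbf 1_V\,q(t)^2]\le-\frac\delta{2H}+\zeta^2=-\frac\delta{4H}.$$

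Newton's formula gives

$$q(t(x))=\sum_{j\le d}\Delta^jq(0)\binom{t(x)}j=\sum_{J\subseteq S,\ |J|\le d}\Delta^{|J|}q(0)\,x_J,$$

where $\Delta$ is the forward difference. Since $d\le2r$ and $|q|\le1$ on $\{0,\dots,2r\}$, each coefficient has magnitude at most $2^d$. The coefficient vector $c$ thus satisfies $\|c\|_2^2\le K4^d$ and $c^\top Mc\le-\delta/(4H)$. So $M$ has an eigenvalue at most

$$-\frac\delta{4HK4^d}=-8n^3K\tau.$$

Then $\hat M$ has an eigenvalue below $-K\tau$ and step 3 rejects, a contradiction.

**Error.** Every $j\in S$ is accepted, so the output differs from the target only at points where $t=0$ and some accepted variable equals $1$. For each accepted $j$, these points have $|\mu|$-mass $(x_j\mu)^-(X)<\delta$. By (1), the excess error is at most $n\delta=\varepsilon$.

**Time.** Since $\varepsilon\ge2^{-n}$, we have $L=O(n)$ and hence $r=\Theta((n^2L)^{1/3})$. Also $\ln(1/\zeta)=O(L)$. It follows that $L$, $H$ and $d$ are all $O(n^{1/3}L^{2/3})$. The tree has at most $(n+2)^H$ regions. Each region takes time polynomial in $n$, $H$, $K$ and $1/\tau$, because step 3 amounts to testing whether $\hat M+K\tau\,\mathrm{Id}$ is positive semidefinite. Since $K\le(n+1)^d$ and $L=O(\log(n/\varepsilon))$, the bound follows. ∎

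### A.5 Proof of Theorem 7

We use $2k+1\le n$ variables with $k=\lfloor(n-1)/2\rfloor$: a bit $z$, and a vector $x\in\{0,1\}^{2k}$ split into $k$ pairs. Any remaining variable is fixed to $0$.

Nisan & Szegedy (1994) showed that approximating the OR of $k$ bits pointwise to within $1/3$ requires degree $d=\Omega(\sqrt k)$. By linear programming duality, there is a signed measure $\chi$ on $\{0,1\}^k$ with $\|\chi\|=1$ and $\chi(0)\le-1/3$ that integrates every polynomial of degree less than $d$ to zero.

We lift $\chi$ as in the pattern matrix method (Sherstov, 2011). Choose an index $v_i$ from the $i$-th pair and a bit $b_i$, all uniformly and independently. Define

$$\xi(x)=(x_{v_i}\oplus b_i)_{i\le k},\qquad g(x)=2^{-k}\chi(\xi(x)),$$

and let $f$ be the disjunction of the literals in $\xi$. Then $\|g\|=1$.

For $u\colon\{0,1\}^{2k}\to\mathbb R$ with Fourier coefficients $\hat u(J)$,

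$$g[u]=\sum_{I\subseteq[k]}c_I\,(-1)^{\sum_{i\in I}b_i}\,\hat u(\{v_i:i\in I\}),\qquad c_I=\sum_\xi\chi(\xi)(-1)^{\sum_{i\in I}\xi_i}.$$

Here $|c_I|\le1$, and $c_I=0$ if $|I|<d$. A fixed set $J$ has the form $\{v_i:i\in I\}$ with probability at most $2^{-|J|}$. Averaging first over $b$ and then over $v$, we obtain

$$\mathbb E\,g[u]^2\le2^{-d}\sum_J\hat u(J)^2\le2^{-d}\|u\|_\infty^2. \tag{6}$$

Let $g_0=|g|\mathbf 1_{\{\xi=0\}}$, so that $g_0\le g^-$ and $\|g_0\|\ge1/3$. Put

$$g_1=g^+-\tfrac12g_0,\qquad g_2=g^--\tfrac12g_0.$$

Then $fg_1\ge0$, $g_2\ge0$, $g_1-g_2=g$ and $\|g_1\|+\|g_2\|=1$. We define two clean sources by their signed measures.

- $P_1$ has $g_1$ on $\{z=0\}$ and $g_2$ on $\{z=1\}$. Its target is $f\vee z$.
- $P_2$ has $g_2$ on $\{z=0\}$ and $g_1$ on $\{z=1\}$. Its target is $f\vee\neg z$.

On $\{\xi=0\}$, the two sources give each input the same probability and opposite labels. This set has probability at least $1/3$, so no hypothesis has error at most $1/7$ under both.

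Take a non-adaptive learner of cost $N$ and run it on both sources with the same randomness. Under $P_1$, answer exactly. Under $P_2$, give the same answer whenever it is legal, and the exact answer otherwise. Both runs succeed with probability at least $1/3$, and in that event the exact values of some query differ by more than $1/N$.

For a query $u(z,x)$, this difference is $g[u(0,\cdot)-u(1,\cdot)]$. The queries are independent of $(v,b)$. By (6), Markov's inequality and a union bound,

$$\frac13\le N\cdot N^2\cdot4\cdot2^{-d}.$$

Hence $N^3\ge2^d/12$. ∎

### A.6 Proof of Theorem 8

By negating the labels, it suffices to learn a CNF formula $F\colon X\to\{-1,+1\}$ with $s$ clauses. Let $\mathcal A$ be the given learner, and set

$$\varepsilon=\frac\eta{24ns},\qquad T=T(n,\varepsilon),\qquad \kappa=\frac\eta n,\qquad \theta=\min\Big\{\frac1{13T},\frac\varepsilon{25}\Big\}.$$

For any input distribution $D$, we show how to find, with constant probability, a function $v\colon X\to[-1,1]$ with $|\mathbb E_D[Fv]|>\theta$. Since $v$ is the average of $\mathrm{sign}(v-c)$ over $c\in[-1,1]$, sampling then finds a Boolean hypothesis with advantage $\Omega(\theta)$. Repetition and boosting (Freund, 1995) turn this weak learner into a PAC learner with overhead polynomial in $1/\theta$ and $1/\varepsilon'$.

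**The weak learner.** All expectations under $D$ are estimated to within $\theta$ from fresh examples, with total failure probability at most $1/12$. View literals as functions into $\{0,1\}$. To *check* $u\colon X\to[-1,1]$, estimate $\mathbb E_D[Fv]$ for $v=u$ and for the product $v$ of $u$ with each of the $2n$ literals. If an estimate exceeds $2\theta$ in magnitude, return that $v$. Otherwise, all these correlations have magnitude at most $3\theta$.

Let $P_0$ be the source with $x\sim D$ and an independent label that equals $-1$ with probability $\kappa/(1+\kappa)$. First check the constant function $1$. Then run $\mathcal A$. For each query $\phi$, check $\phi(\cdot,+1)$ and answer with an estimate of $\mathbb E_{P_0}[\phi]$. When $\mathcal A$ outputs $h$, check $\mathbf 1_{\{h=-1\}}$. We show that if all checks pass, then $\mathcal A$ has failed on a legal input.

**A Massart source.** If the first check passes, then $D(F=-1)\ge1/4$. So some clause $f$ has $D(f=-1)\ge1/(4s)$. This clause is not a tautology, so it has at most $n$ literals. Let $t(x)$ count its true literals, and define

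$$W(x,+1)=1+F(x)\Big(1-\frac{t(x)}n\Big),\qquad W(x,-1)=\kappa,\qquad P'(x,y)=\frac{D(x)W(x,y)}Z,$$

where $Z\le2+\kappa\le3$ is the normalizing constant.

If $f(x)=-1$, then $t(x)=0$ and $F(x)=-1$. Thus $W(x,+1)=0$ and the label is correct. If $f(x)=+1$, then $W(x,+1)$ is either $t(x)/n$ or $2-t(x)/n$, and so is at least $1/n$. The label is then wrong with probability at most $n\kappa=\eta$. Hence $P'$ has target $f$ and Massart noise of rate at most $\eta$. By (1), the constant hypothesis $+1$ has excess error

$$\frac{\kappa\,D(f=-1)}Z\ge\frac\eta{12ns}=2\varepsilon. \tag{7}$$

**Legality of the answers.** If $\phi(\cdot,+1)$ passes its check, then

$$\big|Z\,\mathbb E_{P'}[\phi]-(1+\kappa)\,\mathbb E_{P_0}[\phi]\big|=\Big|\mathbb E_D\Big[F\Big(1-\frac tn\Big)\phi(\cdot,+1)\Big]\Big|\le6\theta.$$

Taking $\phi=1$ gives $|Z-(1+\kappa)|\le6\theta$. By (4),

$$|\mathbb E_{P'}[\phi]-\mathbb E_{P_0}[\phi]|\le12\theta. \tag{8}$$

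Every answer given to $\mathcal A$ is therefore within $13\theta\le1/T$ of its value under $P'$.

**Conclusion.** Suppose that all checks pass. Then (8) applies to the error indicator of $h$. It also applies to the error indicator of the constant $+1$, for which $\phi(\cdot,+1)=0$. The constant $+1$ is a Bayes classifier for $P_0$ because $\kappa\le1$. Thus

$$\mathrm{err}_{P'}(h)\ge\mathrm{err}_{P_0}(h)-12\theta\ge\mathrm{err}_{P_0}(+1)-12\theta\ge\mathrm{err}_{P'}(+1)-24\theta.$$

By (7), the excess error of $h$ under $P'$ is at least $2\varepsilon-24\theta>\varepsilon$. So $\mathcal A$ has failed although all its answers were legal, which has probability at most $1/3$. Allowing for estimation failures, the weak learner returns a function $v$ with $|\mathbb E_D[Fv]|>\theta$ with probability at least $7/12$. ∎
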